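\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\fit}{\tilde{\mathbf{Y}}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\herr}{\widehat{\mathrm{Err}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Inconsistency of least angle regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lasso is consistent for prediction however the covariates are correlated. We show that this is false for least angle regression (LAR), which differs from the Lasso only in that it never drops a variable. Our example has binary covariates, three nonzero coefficients and a covariance matrix that is bounded below. The Lasso has error $O(\sigma^2 (\log p)/n)$, but every point of the LAR path has error at least of order $\sigma^2p/n$, and $p$ may be proportional to $n$. We also identify the obstruction, which is the largest eigenvalue $\Lambda$ of the Gram matrix. LAR obeys the slow and the fast rate bounds of the Lasso with $\log p$ replaced by $\Lambda+\log p$, and in both bounds the dependence on $\Lambda$ is optimal.
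\end{abstract}
\maketitle

\section{Introduction}
Least angle regression (LAR) was proposed by Efron, Hastie, Johnstone and Tibshirani \cite{ehjt} as a less greedy form of forward selection. It moves the fit in such a way that all selected variables stay equally correlated with the residual, and it selects a new variable when that variable catches up with the others. If one adds the rule that a variable is dropped when its coefficient crosses zero, the algorithm computes the whole path of the Lasso \cite{tibs}. The two paths are often nearly identical, and both are in common use. In this note `LAR' always means the algorithm without the extra rule.

Much less has been proved about LAR than about the Lasso. In the discussion of \cite{ehjt}, Knight \cite{knight} asked what objective function it might be minimizing, Weisberg \cite{weisberg} expressed doubts about its treatment of correlated predictors, and Stine \cite{stine} observed overfitting when it is stopped by $C_p$. For incoherent designs with sparse noiseless signals (Donoho and Tsaig \cite{dt}) and for independent Gaussian designs (Su \cite{su}), an initial part of the path is known to coincide with that of the Lasso. Inference along the path was developed by Tibshirani, Taylor, Lockhart and Tibshirani \cite{ttlt}, and recently by Gregory and Nordman \cite{gn}, who compare it with a population path whose variables enter at separated times.

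Chatterjee \cite{chatterjee} pointed out that the Lasso needs no condition on the correlations in order to predict well; see also \cite{gr, rt, bg}. If the covariates are bounded by $M$ and the true coefficients have $\ell^1$ norm at most $K$, then its expected in-sample error is at most
\begin{equation}\label{slow}
2KM\sigma\sqrt{\frac{2\log(2p)}{n}}.
\end{equation}
Consistency without conditions on the correlations is also known for orthogonal greedy selection \cite{bcdd} and for $L^2$ boosting \cite{buhlmann}. One would expect the same of LAR, which is closely related to all three methods, but the question does not seem to have been raised. We show that the answer is no, and we determine what takes the place of \eqref{slow}.

\section{The setup}\label{setup}
We use the model of \cite{chatterjee}. The covariates satisfy $|X_j|\le M$ for $1\le j\le p$, and
\[
Y=\sum_{j=1}^p\beta_j^*X_j+\ve,
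\]
where $\ve\sim N(0,\sigma^2)$ is independent of the covariates and $\sigma>0$. We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. A bold letter denotes the vector of the $n$ sample values of a variable, so that $\bY=\bmu+\beps$ with $\bmu:=\sum_j\beta_j^*\bX_j$. On $\rr^n$ we use the normalized inner product
\[
\ip{\mathbf f}{\mathbf g}:=\frac1n\sum_{i=1}^nf_ig_i
\]
and its norm $\|\cdot\|$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the usual unnormalized norms. Let $\Sigma$ and $\hat\Sigma$ be the matrices with entries $\ee(X_jX_k)$ and $\ip{\bX_j}{\bX_k}$. The out-of-sample and in-sample errors of $\beta\in\rr^p$ are
\[
\err(\beta):=(\beta-\beta^*)\cdot\Sigma(\beta-\beta^*),\qquad
\herr(\beta):=(\beta-\beta^*)\cdot\hat\Sigma(\beta-\beta^*).
\]
The Lasso with radius $K$ minimizes $\|\bY-\sum_j\beta_j\bX_j\|$ subject to $\|\beta\|_1\le K$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

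\section{Least angle regression}\label{lar}
Suppose that the columns $(\bX_j)_{j\in A}$ are linearly independent and carry signs $\omega_j\in\{-1,1\}$. Let $P_A$ be the orthogonal projection onto their span, and let $\bu_A$ be the vector in this span with $\ip{\bX_j}{\bu_A}=\omega_j$ for all $j\in A$. Both are zero if $A$ is empty.

LAR starts with the active set $A=\emptyset$ and lowers a parameter $\lambda$ from $\infty$ to $0$. Its fit and residual are
\begin{equation}\label{def}
\fit(\lambda):=P_A\bY-\lambda\bu_A,\qquad \bR(\lambda):=\bY-\fit(\lambda),
\end{equation}
and it maintains the relations
\begin{equation}\label{equi}
\ip{\bX_j}{\bR(\lambda)}=\omega_j\lambda\ \text{ for } j\in A,\qquad
|\ip{\bX_j}{\bR(\lambda)}|\le\lambda\ \text{ for all } j.
\end{equation}
When lowering $\lambda$ further would violate the inequality for some $j$, that index is added to $A$, with $\omega_j$ equal to the sign of $\ip{\bX_j}{\bR(\lambda)}$. In case of a tie, indices are added one at a time according to any rule. A column in the span of the active columns is never added, since its inner product with $\bR(\lambda)$ is proportional to $\lambda$. Thus the active columns remain linearly independent.

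We write $A(\lambda)$ for the active set after all additions at level $\lambda$, and $\tilde\beta(\lambda)$ for the coefficient vector of $\fit(\lambda)$ supported on $A(\lambda)$. The path is continuous. It equals zero for $\lambda\ge\lambda_{\max}:=\max_j|\ip{\bX_j}{\bY}|$, and it ends in a least squares fit at $\lambda=0$. This is the path of \cite{ehjt}, indexed by the common correlation; the fits after $1,2,\ldots$ steps are its corners.

\section{Prediction inconsistency of LAR}
Our main result is that the entire path can be bad, even when the covariates are standardized and the usual assumptions for the Lasso hold.

\begin{thm}\label{main}
There are universal constants $c_0>0$ and $C_0\ge1$ such that for each $p\ge C_0$ there is a law for $(X_1,\ldots,X_p)$ on $\{-1,1\}^p$, with mean zero and $\Sigma\succeq c_0I$, that has the following property. Let $K>0$ and
\[
\beta^*=(K/3,K/3,K/3,0,\ldots,0),
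\]
and suppose that
\begin{equation}\label{size}
n\ge C_0\,p\,(1+\sigma^2/K^2).
\end{equation}
Then with probability at least $1-1/p$, we have $\hat\Sigma\succeq c_0I$, both errors of the Lasso with radius $K$ are at most $C_0\sigma^2(\log p)/n$, and, however ties are broken,
\[
\min\bigl\{\err(\tilde\beta(\lambda)),\ \herr(\tilde\beta(\lambda))\bigr\}\ge\frac{c_0\sigma^2p}{n}
\quad\text{for all }\lambda\ge0.
\]
\end{thm}

In particular, fix $K$ and $\sigma$, and let $p$ be the largest integer allowed by \eqref{size}. As $n\to\infty$ the error of the Lasso is $O((\log n)/n)$, while that of LAR stays bounded away from zero. No stopping rule can help, even one that knows $\beta^*$. Up to a constant, the best point on the path is no better than least squares on all $p$ variables.

The irrelevant variables in the example are noisy copies of the majority vote of the three relevant ones. Decoys that are more correlated with the response than the true variables are a familiar obstacle to support recovery \cite{zy}, but they do not prevent the Lasso from predicting well. The new feature is that the decoys come in groups of sizes $1,2,4,\ldots$, which are made to differ slightly, so that each group in turn becomes the most attractive. LAR must keep the members of the earlier groups, and it gives them coefficients of the wrong sign. To offset these it has to select more variables. The active set therefore grows geometrically, and it contains $p/32$ decoys before any relevant variable has entered. This is a worst-case construction, and we have not tried to optimize its constants, which are very poor.

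\section{The role of the largest eigenvalue}
In this section the design is deterministic; for a random design, Theorem~\ref{upper} applies conditionally on the covariates. Let $\Lambda$ be the largest eigenvalue of any principal submatrix of $\hat\Sigma$ with at most $n$ rows. When $p\le n$ this is simply the largest eigenvalue of $\hat\Sigma$. In the example above it is of order $p$. The next theorem shows that LAR behaves well unless $\Lambda$ is large.

\begin{thm}\label{upper}
Take any $\delta\in(0,1)$, and let
\[
\lambda_*:=15\sigma\sqrt{\frac{\Lambda+M^2\log(4p/\delta)}{n}}.
\]
With probability at least $1-\delta$, the following hold for all $\lambda\ge\lambda_*$.

\textup{(a)} $\herr(\tilde\beta(\lambda))\le 2\|\beta^*\|_1\lambda$.

\textup{(b)} Suppose that $\beta^*$ has $s$ nonzero entries, and that for some $\kappa>0$, every principal submatrix of $\hat\Sigma$ with at most $s(1+256\Lambda/\kappa)$ rows has smallest eigenvalue at least $\kappa$. Then $\herr(\tilde\beta(\lambda))\le500s\lambda^2/\kappa$.
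\end{thm}

For $\Lambda=O(M^2\log(2p))$ and $\lambda=\lambda_*$, part (a) has the order of \eqref{slow}, and part (b) has the order of the fast rate of the Lasso \cite{brt}. Neither part requires the two paths to agree. The hypothesis in (b) is a form of the sparse Riesz condition of Zhang and Huang \cite{zh}.

The largest eigenvalue is used in \cite{zh, brt} to bound the number of variables selected by the Lasso, and Belloni and Chernozhukov \cite{bc} control the noise in the selected span by a union bound over subsets. That approach would lead here to the product of $\Lambda$ and $\log p$. We obtain the sum by covering the possible active sets with the perceptron algorithm, a device that we take from Zhang \cite{zhang}.

To describe the worst case, let $M=1$, and for $D\ge1$ define
\[
\mathcal R(D):=\sup\ \ee\Bigl(\inf_{\lambda\ge0}\herr(\tilde\beta(\lambda))\Bigr).
\]
The supremum is over all $n\times p$ designs with entries in $[-1,1]$ and $\Lambda\le D$, and all $\beta^*$ with $\|\beta^*\|_1\le K$. Put
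\[
\psi(D):=\min\biggl\{K^2,\ K\sigma\sqrt{\frac Dn},\ \frac{\sigma^2\min\{n,p\}}{n}\biggr\}.
\]

\begin{thm}\label{sharp}
\textup{(a)} For all $n,p,D\ge1$ and $K,\sigma>0$,
\[
c\,\psi(D)\le\mathcal R(D)\le C\,\psi(D+\log(2p)).
\]

\textup{(b)} Let $m$ be a power of two, let $d\ge C_0$ be an integer, and let $p=md$ and $n\ge4C_0p$. There is a design with entries in $[-1,1]$ and $cI\preceq\hat\Sigma\preceq dI$, and a vector $\beta^*$ with $s=3m$ nonzero entries, such that
\[
\ee\Bigl(\inf_{\lambda\ge0}\herr(\tilde\beta(\lambda))\Bigr)\ge\frac{c\,\sigma^2sd}{n}.
\]
\end{thm}

Part (a) determines the worst-case risk up to a constant whenever $D\ge\log(2p)$. For smaller $D$ the upper bound is already of the order of \eqref{slow}. If $K$ and $\sigma$ are fixed, $p\ge n$ and $\log p=o(n)$, it follows that LAR is uniformly consistent in sample if and only if $D=o(n)$. If $D\ge\min\{n,p\}$ there is no restriction on the design, and the risk has order $\min\{K^2,\sigma^2\min\{n,p\}/n\}$. This is what the better of the two endpoints of the path guarantees. Part (b) shows that $\Lambda$ cannot be removed from the fast rate either.

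\section{Proof of Theorem \ref{main}}
It is observed in \cite{ehjt} that each step of LAR moves towards the least squares fit on the active set. We will use this in the following integrated form, in which $P_t:=P_{A(1/t)}$ and $P$ is the projection onto the span of all the columns.

\begin{lmm}\label{avg}
For every $\lambda>0$,
\begin{equation}\label{int}
\frac{\bR(\lambda)}{\lambda}=\int_0^{1/\lambda}(I-P_t)\bY\,dt.
\end{equation}
Moreover $\ip{\fit(\lambda)}{\bR(\lambda)}\ge0$, and $\|\fit(\lambda)\|\le(1-\lambda/\lambda_{\max})\|P\bY\|$ if $\lambda\le\lambda_{\max}$.
\end{lmm}
\begin{proof}
The function $t\mapsto t\bR(1/t)$ is continuous and tends to zero as $t\to0$. On an interval where the active set is $A$, it equals $t(I-P_A)\bY+\bu_A$ by \eqref{def}. This proves \eqref{int}, which says that $\fit(\lambda)$ is the average of $P_t\bY$ over $0<t<1/\lambda$. Since $\|P_t\bY\|^2=\ip{P_t\bY}{\bY}$, Jensen's inequality gives $\|\fit(\lambda)\|^2\le\ip{\fit(\lambda)}{\bY}$. The last claim holds because $\|P_t\bY\|\le\|P\bY\|$ and $P_t=0$ for $t<1/\lambda_{\max}$.
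\end{proof}

In the proof of the theorem we first fix a small universal constant $\eta\le0.01$, and then take $C_0$ large. The constants implicit in $O(\eta)$ depend on neither choice. By rescaling $Y$ we may assume that $K=\sqrt3$. Put $\nu:=(1+\sigma)/\sqrt n$. By \eqref{size},
\begin{equation}\label{nu}
\nu^2p\le6/C_0.
\end{equation}

\subsection*{Step 1: The covariates}
For $l\ge1$ let $a_l:=(1+1/l)/100$. Define $w_l\in\rr^2$ by $w_1:=0$ and
\[
w_{l+1}:=w_l+200\,l(l+1)^2\Bigl(\frac{a_l+a_{l+1}}2,\ 1\Bigr).
\]
Then $(w_l-w_{l+1})\cdot(1,-a)$ is at least $l+1$ when $a\ge a_l$, and at most $-(l+1)$ when $a\le a_{l+1}$. By telescoping,
\begin{equation}\label{margin}
(w_m-w_l)\cdot(1,-a_m)\ge m\quad\text{whenever } l\ne m.
\end{equation}
Since $\|w_l\|_2\le Cl^4$, the constant $\gamma:=\eta\,(\sum_l2^{-l}\|w_l\|_2^2)^{-1/2}$ is positive.

Let $L$ be the largest integer with $2^L\le p-3$, so that $2^L\ge p/4$, and let $N_l:=2^{L-l}$. Call the indices $4,\ldots,p$ decoys. Divide them into groups $G_1,\ldots,G_L$ with $|G_1|\ge N_1$ and $|G_l|=N_l$ for $l\ge2$. Set
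\[
v:=(3/4,\ 1/2),\qquad v_j:=v+\frac{\gamma\,w_l}{\sqrt p}\quad\text{for } j\in G_l.
\]
By the choice of $\gamma$,
\begin{equation}\label{close}
\sum_{j\ge4}\|v_j-v\|_2^2\le\eta^2.
\end{equation}

Let $X_1,X_2,X_3$ be independent uniform signs, and let
\[
F=(F_1,F_2):=\Bigl(\frac{X_1+X_2+X_3}{\sqrt3},\ -X_1X_2X_3\Bigr).
\]
Thus $Y=F_1+\ve$. The possible values of $F$ are $\pm(\sqrt3,-1)$ and $\pm(1/\sqrt3,1)$, so $|v_j\cdot F|\le0.94+2\eta<1$. Given $X_1,X_2,X_3$, let $X_4,\ldots,X_p$ be independent signs, with $X_j$ having conditional mean $v_j\cdot F$. Write
\[
Z_j:=X_j-v_j\cdot F,\qquad\tau_j:=\ee Z_j^2=1-\|v_j\|_2^2.
\]
Then $\tau_j=3/16+O(\eta)$ and $1/6\le\tau_j\le1/4$. The variables
\begin{equation}\label{latent}
X_1,\ X_2,\ X_3,\ F_2,\ \ve/\sigma,\ Z_4/\sqrt{\tau_4},\ \ldots,\ Z_p/\sqrt{\tau_p}
\end{equation}
have mean zero and are orthonormal.

To bound $\Sigma$ from below, suppose that $\beta\cdot\Sigma\beta\le1$, and put $(x,y):=\sum_{j\ge4}\beta_jv_j$. We have
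\[
\beta\cdot\Sigma\beta=\sum_{j\le3}\Bigl(\beta_j+\frac x{\sqrt3}\Bigr)^2+y^2+\sum_{j\ge4}\tau_j\beta_j^2.
\]
Hence $\sum_{j\ge4}\beta_j^2\le6$ and $|y|\le1$. By \eqref{close}, $(x,y)$ lies within $O(\eta)$ of a multiple of $v$, so $|x|\le C$. It follows that $\|\beta\|_2\le C$, and therefore $\Sigma\succeq cI$.

\subsection*{Step 2: A good event}
For a nonempty set $J$ of decoys, let $\mathcal H_J$ be the linear span of $X_1,X_2,X_3,F_2,\ve$ and $(Z_j)_{j\in J}$. The vector \eqref{latent} is sub-Gaussian with a universal constant. Indeed its first four entries are bounded, the fifth is Gaussian, and Hoeffding's inequality applies to the others conditionally on $X_1,X_2,X_3$.

For each $J$ of size $k$, apply Lemma \ref{cov} of the Appendix to the corresponding $k+5$ entries, with $x=4k\log(ep/k)$. There are at most $(ep/k)^k$ such sets, and $\log(ep)\le k\log(ep/k)\le p\le n$. So outside an event of probability at most $2p(ep)^{-3}\le p^{-2}$,
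\begin{equation}\label{good}
|\ip{\mathbf f}{\mathbf g}-\ee(fg)|\le C\sqrt{\frac{|J|\log(ep/|J|)}{n}}\,\sqrt{\ee f^2\,\ee g^2}
\end{equation}
for all $J$ and all $f,g\in\mathcal H_J$. Assume from now on that this holds. Since it is uniform, we may apply it to linear combinations whose coefficients depend on the data, treating the coefficients as constants in the expectations.

By \eqref{nu}, if $C_0$ is large then the right side of \eqref{good} is at most $\eta$ whenever $\ee f^2\le1$ and $\ee g^2\le4(1+\sigma)^2$. In particular,
\begin{equation}\label{gram}
\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad
\tfrac1{12}I\preceq\bigl(\ip{\bZ_j}{\bZ_k}\bigr)_{j,k\ge4}\preceq I.
\end{equation}
Taking $f$ in the span of the covariates and $g=\ve$ shows that $\|P\beps\|=O(\eta)$. Consequently $\|\bmu\|$ and $\|P\bY\|$ are both $1+O(\eta)$.

\subsection*{Step 3: The beginning of the path}
By \eqref{good}, the inner product $\ip{\bX_j}{\bY}$ equals $1/\sqrt3+O(\eta)$ for $j\le3$, and $3/4+O(\eta)$ for every decoy. So $\lambda_{\max}=3/4+O(\eta)$, and Lemma \ref{avg} gives
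\begin{equation}\label{small}
\|\fit(\lambda)\|\le1/15+O(\eta)\le0.07\quad\text{for }\lambda\ge0.7.
\end{equation}
For these $\lambda$, we get $|\ip{\bX_j}{\bR(\lambda)}|<0.7$ for $j\le3$, and $\ip{\bX_j}{\bR(\lambda)}>0$ for $j\ge4$. Thus all active indices are decoys and have $\omega_j=1$.

Take $\lambda\in[0.7,\lambda_{\max}]$ and suppress it from the notation. By \eqref{gram} and \eqref{small}, $\tilde\beta\cdot\Sigma\tilde\beta\le0.01$, and hence $\|\tilde\beta\|_2\le1$. The residual $\bR$ is the sample vector of
\[
g:=F_1+\ve-\sum_{j\in A}\tilde\beta_j(v_j\cdot F+Z_j)\in\mathcal H_A,
\]
and $\ee g^2\le4(1+\sigma)^2$. Define
\[
b:=\sum_{j\in A}\tilde\beta_j,\qquad
W:=(\ip{\bF_1}{\bR},\ip{\bF_2}{\bR}),\qquad
\xi_j:=\ip{\bZ_j}{\bR}+\tau_j\tilde\beta_j.
\]
For every decoy we then have the identity
\begin{equation}\label{corr}
\ip{\bX_j}{\bR}=v_j\cdot W-\tau_j\tilde\beta_j+\xi_j.
\end{equation}
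Note that $\xi_j=\ip{\bZ_j}{\bR}-\ee(Z_jg)$, so $\xi_j=O(\eta)$. If $J\supseteq A$ is a set of decoys, then \eqref{good} with $f=\sum_{j\in J}\mathrm{sign}(\xi_j)Z_j$ gives the finer bound
\begin{equation}\label{xi}
\sum_{j\in J}|\xi_j|\le C\nu\,|J|\sqrt{\log(ep/|J|)}.
\end{equation}
Also, by \eqref{close}, \eqref{good} and \eqref{small},
\begin{equation}\label{W}
W=(1,0)-bv+O(\eta),\qquad0.9\le W_1\le1.1.
\end{equation}

We follow the direction of $W$ through the continuous function
\[
a(\lambda):=-\frac{W_2}{W_1}=\frac{b}{2W_1}+O(\eta).
\]
At $\lambda=\lambda_{\max}$ we have $b=0$, so $a(\lambda_{\max})<0.01$. At $\lambda=0.7$, averaging \eqref{corr} over $j\in A$ and using \eqref{W} gives
\[
0.7=\frac34-b\Bigl(\frac{13}{16}+\frac3{16|A|}\Bigr)+O(\eta).
\]
Hence $b\ge0.05-O(\eta)$ and $a(0.7)>0.02$.

Let $\lambda_l$ be the largest $\lambda\in[0.7,\lambda_{\max}]$ with $a(\lambda)=a_l$, and let $A_l:=A(\lambda_l)$. Since $0.01<a_L<\cdots<a_1=0.02$, these levels exist and satisfy $\lambda_{\max}>\lambda_L>\cdots>\lambda_1>0.7$. As LAR never drops a variable,
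\[
\emptyset\ne A_L\subseteq A_{L-1}\subseteq\cdots\subseteq A_1.
\]
Finally, $b>0$ at each $\lambda_l$, because $a_l>0.01$ and $\eta$ is small.

\subsection*{Step 4: Growth of the active set}
We claim that
\begin{equation}\label{growth}
|A_l|\ge N_l/4\quad\text{for }1\le l\le L.
\end{equation}
This is clear for $l=L$ and $l=L-1$. Suppose that it holds for $l+2$ and fails for $l$. The set $A_{l+2}$ has at least $N_l/16$ elements. Since $G_l$ and $G_{l+1}$ are disjoint, there is an $m\in\{l,l+1\}$ such that at least half of these elements lie outside $G_m$. We work at the level $\lambda=\lambda_m$, and write $A=A_m$ and $k=|A|$. As $A_{l+2}\subseteq A\subseteq A_l$,
\[
N_l/16\le k<N_l/4,\qquad|A\setminus G_m|\ge N_l/32\ge k/8.
\]
Moreover $|G_m|\ge N_l/2>2k$, so there is a set $B\subseteq G_m\setminus A$ of size $k$.

Let $\theta$ be the common value of $v_j\cdot W$ for $j\in G_m$. Since $W=W_1(1,-a_m)$, the bounds \eqref{margin} and \eqref{W} show that
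\[
v_j\cdot W\le\theta-\frac{0.9\,\gamma\,l}{\sqrt p}\quad\text{for } j\in A\setminus G_m.
\]
For $j\in B$ we have $\tilde\beta_j=0$, so \eqref{equi} and \eqref{corr} give $\theta+\xi_j\le\lambda$. Therefore
\[
\theta-\lambda\le\frac1k\sum_{j\in B}|\xi_j|.
\]
For $j\in A$ the left side of \eqref{corr} equals $\lambda$. Solving for $\tilde\beta_j$, summing, and using $4\le1/\tau_j\le6$, we obtain
\[
0<b=\sum_{j\in A}\frac{(v_j\cdot W-\theta)+(\theta-\lambda)+\xi_j}{\tau_j}
\le-\frac k2\cdot\frac{0.9\,\gamma\,l}{\sqrt p}+6\sum_{j\in A\cup B}|\xi_j|.
\]
Since $k\ge2^{-l-6}p$, the last sum is at most $C\nu k\sqrt l$ by \eqref{xi}. It follows that $\gamma\le C\nu\sqrt p$, which contradicts \eqref{nu} when $C_0$ is large. This proves \eqref{growth}. In particular $|A_1|\ge2^{L-3}\ge p/32$.

\subsection*{Step 5: The errors}
If $\lambda\ge0.7$, then $\|\fit(\lambda)-\bmu\|\ge1/2$ by \eqref{small}, while $\sigma^2p/n\le1$ by \eqref{nu}. So $\herr(\tilde\beta(\lambda))\ge\sigma^2p/(4n)$.

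Now let $\lambda<0.7$. The groups $G_l$ with $l\ge5$ have fewer than $2^{L-4}$ elements in all. Hence $A_1$ has a subset $J$ of size at least $2^{L-6}\ge p/256$ that lies in a single group. The indices in $J$ are still active with $\omega_j=1$, and they share the same $v_j$. By \eqref{equi}, the value of $\ip{\bZ_j}{\bR(\lambda)}$ is therefore the same for all $j\in J$. Since $\fit(\lambda)-\bmu=\beps-\bR(\lambda)$, it follows from \eqref{gram} that
\[
\herr(\tilde\beta(\lambda))\ge\sum_{j\in J}\ip{\bZ_j}{\beps-\bR(\lambda)}^2
\ge S_J:=\min_{z\in\rr}\sum_{j\in J}\bigl(\ip{\bZ_j}{\beps}-z\bigr)^2.
\]

We bound $S_J$ for all sets $J$ of at least $p/256$ decoys at once. Condition only on the covariates, and suppose that they satisfy \eqref{gram}. For a fixed $J$, the vector $(\ip{\bZ_j}{\beps})_{j\in J}$ is centered Gaussian with covariance at least $\sigma^2I/(12n)$, and $S_J$ is the squared length of its projection onto a subspace of dimension $k=|J|-1\ge p/512$. So $S_J$ stochastically dominates $\sigma^2\chi^2_k/(12n)$. Define $x$ by $(ex)^{1/1024}=1/4$. By Lemma \ref{chi}, the probability that $S_J\le xk\sigma^2/(12n)$ is at most $4^{-p}$. There are at most $2^p$ sets. Thus, outside a further event of probability at most $2^{-p}$, we have $\herr(\tilde\beta(\lambda))\ge c\sigma^2p/n$ for all $\lambda$. The same bound for $\err$, and the bound $\hat\Sigma\succeq cI$, follow from \eqref{gram}.

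The argument for the Lasso is standard. Let $\Delta$ be the difference between the Lasso estimate and $\beta^*$. Since $\|\beta^*\|_1=K$ and $\beta^*$ has three nonzero entries, $\|\Delta\|_1\le2\sqrt3\|\Delta\|_2$. The Lasso fit is the projection of $\bY$ onto a convex set containing $\bmu$, so
\[
\Delta\cdot\hat\Sigma\Delta\le\|\Delta\|_1\max_j|\ip{\bX_j}{\beps}|
\le C(\Delta\cdot\hat\Sigma\Delta)^{1/2}\max_j|\ip{\bX_j}{\beps}|.
\]
The maximum is at most $\sigma\sqrt{6(\log p)/n}$ with probability at least $1-2p^{-2}$, and \eqref{gram} transfers the resulting bound to $\err$. As $3p^{-2}+2^{-p}\le1/p$, the proof is complete.

\section{Proofs of Theorems \ref{upper} and \ref{sharp}}
By rescaling the columns we may assume that $M=1$. The definition of $\Lambda$ implies that
\begin{equation}\label{bessel}
\sum_{j\in B}\ip{\bX_j}{\bw}^2\le\Lambda\|\bw\|^2\quad\text{whenever }|B|\le n\text{ and }\bw\in\rr^n.
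\end{equation}
Let $\Pi_A$ be the projection onto the span of $\bmu$ and $(\bX_j)_{j\in A}$.

\begin{lmm}\label{noise}
With probability at least $1-\delta$, we have $\|\Pi_A\beps\|\le\lambda_*\|\bu_A\|/3$ for every nonempty linearly independent set of columns $A$ and every choice of signs.
\end{lmm}
\begin{proof}
Given $A$ and its signs, start from $\bw=0$. As long as some $j\in A$ has $\omega_j\ip{\bX_j}{\bw}<1/2$, add $\omega_j\bX_j/2$ to $\bw$. Each step decreases $\|\bw-\bu_A\|^2$ by at least $1/4$ and increases $\|\bw\|^2$ by at most $3/4$. So the process stops after $m$ steps, where $1\le m\le4\|\bu_A\|^2$. At that point $\|\bw\|^2\le3m/4$ and
\[
A\subseteq B(\bw):=\{j:|\ip{\bX_j}{\bw}|\ge1/2\}.
\]
Apply \eqref{bessel} to a maximal linearly independent subset of $B(\bw)$. It shows that the span of $\bmu$ and the columns in $B(\bw)$ has dimension at most $3\Lambda m+1$.

At most $(2p)^m$ vectors $\bw$ can arise after $m$ steps, and this collection does not depend on $\beps$. Put $\ell:=\log(4p/\delta)\ge1$. By Lemma \ref{chi} with $x=m\ell$, outside an event of probability at most $\sum_{m\ge1}(\delta/2)^m\le\delta$, the projection of $\beps$ onto each of these spans has norm at most
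\[
\frac\sigma{\sqrt n}\bigl(\sqrt{3\Lambda m+1}+\sqrt{2m\ell}\bigr)\le\sigma\sqrt{\frac{6m(\Lambda+\ell)}n}.
\]
Since $\sqrt{6m}\le5\|\bu_A\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Work on the event of Lemma \ref{noise}. Fix $\lambda\ge\lambda_*$, and let $A=A(\lambda)$ and $\bh:=\fit(\lambda)-\bmu=\beps-\bR(\lambda)$. We have to bound $\|\bh\|^2$.

Applying the lemma to single columns gives $|\ip{\bX_j}{\beps}|\le\lambda$ for all $j$. If $A$ is empty, it follows from \eqref{equi} that
\[
\|\bh\|^2=\|\bmu\|^2=\ip{\bmu}{\bY-\beps}\le2\|\beta^*\|_1\lambda.
\]
Under the hypothesis of (b) we also have $\|\beta^*\|_1\le\sqrt{s/\kappa}\,\|\bmu\|$, so both parts hold in this case. Assume now that $A$ is nonempty.

(a) By \eqref{def}, $\lambda\bu_A=P_A\bR(\lambda)=P_A(\beps-\bh)$. Hence
\[
3\|\Pi_A\beps\|\le\lambda\|\bu_A\|\le\|\Pi_A\beps\|+\|\bh\|,
\]
and so $\|\Pi_A\beps\|\le\|\bh\|/2$. Since $\Pi_A\bh=\bh$, Lemma \ref{avg} and \eqref{equi} give
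\[
\|\bh\|^2=\ip{\bh}{\beps}-\ip{\fit(\lambda)}{\bR(\lambda)}+\ip{\bmu}{\bR(\lambda)}
\le\tfrac12\|\bh\|^2+\|\beta^*\|_1\lambda.
\]

(b) Let $N:=256\Lambda s/\kappa$, and suppose for the moment that
\begin{equation}\label{ind}
|A(\lambda')|\le N\quad\text{for all }\lambda'>\lambda.
\end{equation}
Put $T:=1/\lambda$. For $0<t\le T$ define
\[
\mathbf q(t):=(I-P_t)\Pi_A\bY,\qquad\bu(t):=t\,\Pi_A\bR(1/t)=\int_0^t\mathbf q(t')\,dt',
\]
where the last equality follows from \eqref{int}. Let $U:=\|\bu(T)\|$. Since $\bu_A=P_A\bu(T)$, we have $\|\bu_A\|\le U$, and therefore $T\|\Pi_A\beps\|\le U/3$.

The projections $P_t$ are nested, so for $t'\le t$,
\[
\ip{\mathbf q(t')}{\mathbf q(t)}=\|\mathbf q(t)\|^2=\ip{\mathbf q(t)}{\bmu+\Pi_A\beps}.
\]
It follows that $\|\bu(T)-\bu(t)\|\le U$, and that
\begin{equation}\label{energy}
U^2=\int_0^T2t\,\|\mathbf q(t)\|^2\,dt=2\int_0^T\ip{\bu(T)-\bu(t)}{\bmu+\Pi_A\beps}\,dt.
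\end{equation}
Let $t_j$ be the value of $t$ at which $j$ becomes active, with $t_j:=T$ if $j\notin A$. By \eqref{equi}, the quantity $t\ip{\bX_j}{\bR(1/t)}$ lies in $[-1,1]$ and is constant on $[t_j,T]$. Hence
\[
\ip{\bu(T)-\bu(t)}{\bmu}\le2\sum_{j:\,t_j>t}|\beta_j^*|.
\]
The second expression in \eqref{energy} now gives $U^2\le4\sum_j|\beta_j^*|t_j+2U^2/3$, that is,
\begin{equation}\label{U1}
U^2\le12\sum_j|\beta_j^*|t_j.
\end{equation}
On the other hand, by \eqref{ind} and the eigenvalue hypothesis, for $t<T$,
\[
\kappa\sum_{j:\,t_j>t}(\beta_j^*)^2\le\|(I-P_t)\bmu\|^2\le\bigl(\|\mathbf q(t)\|+\|\Pi_A\beps\|\bigr)^2.
\]
Integrate against $2t\,dt$, and use Minkowski's inequality and the first expression in \eqref{energy}. The result is
\[
\Bigl(\kappa\sum_j(\beta_j^*t_j)^2\Bigr)^{1/2}\le U+T\|\Pi_A\beps\|\le\frac{4U}3.
\]
Together with \eqref{U1} and the Cauchy--Schwarz inequality, this yields $U\le16\sqrt{s/\kappa}$.

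By \eqref{bessel}, we conclude that $|A|\le\Lambda\|\bu_A\|^2\le\Lambda U^2\le N$. So \eqref{ind} holds for every $\lambda\ge\lambda_*$, by induction over the finitely many levels at which variables enter. Finally,
\[
\|\bh\|=\|\Pi_A\beps-\lambda\bu(T)\|\le\frac{4\lambda U}3\le\frac{64}3\lambda\sqrt{\frac s\kappa},
\]
and $(64/3)^2<500$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The endpoints of the path have expected errors at most $K^2$ and $\sigma^2\min\{n,p\}/n$. Integrating the tail bound in Theorem \ref{upper}(a) gives $\mathcal R(D)\le CK\sigma\sqrt{(D+\log(2p))/n}$. This proves the upper bound in (a).

For the lower bounds we combine orthogonal copies of a smaller problem. Let $m\le n$ be a power of two, let $H$ be an $m\times m$ Hadamard matrix, and let $n_0:=\lfloor n/m\rfloor\ge n/(2m)$. Given an $n_0\times d$ matrix $X^0$ of signs with $md\le p$, form a design by padding $H\otimes X^0$ with zero rows and columns. Its $m$ blocks of columns are mutually orthogonal, and $\Lambda\le d$.

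Multiplying the first $mn_0$ responses by $m^{-1}H^{\mathsf T}\otimes I$ produces $m$ independent regressions with design $X^0$ and noise variance $\sigma^2/m$. Within each block, the inner products $\ip{\bX_j}{\bX_k}$ and $\ip{\bX_j}{\bY}$ are $mn_0/n$ times those of the corresponding small regression. Hence each block of $\tilde\beta(\lambda)$ traces a LAR path of its small regression, and $\herr$ is $mn_0/n$ times the sum of their in-sample errors.

Suppose that $d\ge C_0$ and
\begin{equation}\label{block}
md\le\frac{n}{4C_0},\qquad m^2d\le\frac{\rho^2}{4C_0},\qquad\text{where }\rho:=\frac{K\sqrt n}\sigma.
\end{equation}
Then $n_0\ge C_0d(1+m\sigma^2/K^2)$. So Theorem \ref{main} applies with $n_0$, $d$, $K/m$, $\sigma^2/m$ in place of $n$, $p$, $K$, $\sigma^2$. By Fubini's theorem, there is a realization $X^0$ of the design for which its conclusions hold with conditional probability at least $1/2$. Use this matrix, and give every block the coefficients from that theorem. Then $\|\beta^*\|_1=K$ and
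\begin{equation}\label{sum}
\ee\Bigl(\inf_\lambda\herr(\tilde\beta(\lambda))\Bigr)\ge\frac{mn_0}n\cdot\frac m2\cdot\frac{c_0\sigma^2d}{mn_0}=\frac{c_0\sigma^2md}{2n}.
\end{equation}
If $p=md$, then also $\hat\Sigma\succeq(c_0/2)I$. Taking $K$ large enough for \eqref{block} proves~(b).

For (a), let $r:=\min\{\rho^2,\rho\sqrt D,n,p\}$, so that $\psi(D)=\sigma^2r/n$. Put $r':=\min\{D,r\}$ and $d:=\lfloor r'/(4C_0)\rfloor$. Suppose first that $d\ge C_0$, and let $m$ be the largest power of two not exceeding $r/r'$. Then $d\le D$ and
\[
\frac r{16C_0}\le md\le\frac r{4C_0},\qquad m^2d\le\frac{r^2}{4C_0r'}\le\frac{\rho^2}{4C_0}.
\]
Thus \eqref{block} holds, and \eqref{sum} is the required bound.

If $d<C_0$, then $r'\le C$, which implies that $r\le C\min\{\rho^2,\rho,n,p\}$. In this case let $X^0$ be a single column of ones, and let $m$ be the largest power of two not exceeding $\max\{1,\min\{\rho,n,p\}\}$. Give each block the coefficient $\alpha:=\min\{\rho,1\}\sigma/\sqrt n$, and note that $m\alpha\le K$. In each block the least squares coefficient is Gaussian with mean $\alpha$ and standard deviation at least $\alpha$, so it is negative with probability at least $c$. When it is negative, the LAR coefficient is nonpositive along the whole path. Therefore $\mathcal R(D)\ge cm\alpha^2\ge c\sigma^2r/n$.
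\end{proof}

\section*{Appendix}
We record the two standard estimates that were used above. The first is the form of \cite[Theorem 4.6.1]{vershynin} that is established in its proof.

\begin{lmm}\label{cov}
Let $V_1,\ldots,V_n$ be independent copies of a random vector in $\rr^k$ with mean zero, identity covariance, and sub-Gaussian norm bounded by a universal constant. For each $x\ge0$, with probability at least $1-2e^{-x}$,
\[
\Bigl\|\frac1n\sum_{i=1}^nV_iV_i^{\mathsf T}-I\Bigr\|_{\mathrm{op}}\le C\Bigl(\sqrt{\frac{k+x}n}+\frac{k+x}n\Bigr).
\]
\end{lmm}

The second concerns the tails of the chi-squared distribution.

\begin{lmm}\label{chi}
For $x>0$ we have $\pp(\chi_k>\sqrt k+\sqrt{2x})\le e^{-x}$. For $0<x<1$ we have $\pp(\chi_k^2\le xk)\le(ex)^{k/2}$.
\end{lmm}
\begin{proof}
The first bound is Gaussian concentration for the Euclidean norm, whose mean is at most $\sqrt k$. For the second, Markov's inequality gives $\pp(\chi_k^2\le xk)\le e^{txk}(1+2t)^{-k/2}$ for every $t>0$. Take $1+2t=1/x$.
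\end{proof}

\begin{thebibliography}{99}
\bibitem{bcdd} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} \textbf{36}, 64--94.

\bibitem{bc} A. Belloni and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} \textbf{19}, 521--547.

\bibitem{brt} P. J. Bickel, Y. Ritov and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37}, 1705--1732.

\bibitem{buhlmann} P. B\"uhlmann (2006). Boosting for high-dimensional linear models. \emph{Ann. Statist.} \textbf{34}, 559--583.

\bibitem{bg} P. B\"uhlmann and S. van de Geer (2011). \emph{Statistics for High-Dimensional Data.} Springer.

\bibitem{chatterjee} S. Chatterjee (2013). Assumptionless consistency of the Lasso. arXiv:1303.5817.

\bibitem{dt} D. L. Donoho and Y. Tsaig (2008). Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. \emph{IEEE Trans. Inform. Theory} \textbf{54}, 4789--4812.

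\bibitem{ehjt} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani (2004). Least angle regression (with discussion). \emph{Ann. Statist.} \textbf{32}, 407--499.

\bibitem{gr} E. Greenshtein and Y. Ritov (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} \textbf{10}, 971--988.

\bibitem{gn} K. B. Gregory and D. J. Nordman (2026). New explanations and inference for least angle regression. arXiv:2602.02491.

\bibitem{knight} K. Knight (2004). Discussion of \cite{ehjt}. arXiv:math/0406467.

\bibitem{rt} P. Rigollet and A. Tsybakov (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} \textbf{39}, 731--771.

\bibitem{stine} R. A. Stine (2004). Discussion of \cite{ehjt}. arXiv:math/0406471.

\bibitem{su} W. J. Su (2017). When is the first spurious variable selected by sequential regression procedures? arXiv:1708.03046.

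\bibitem{tibs} R. Tibshirani (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{58}, 267--288.

\bibitem{ttlt} R. J. Tibshirani, J. Taylor, R. Lockhart and R. Tibshirani (2016). Exact post-selection inference for sequential regression procedures. \emph{J. Amer. Statist. Assoc.} \textbf{111}, 600--620.

\bibitem{vershynin} R. Vershynin (2018). \emph{High-Dimensional Probability.} Cambridge University Press.

\bibitem{weisberg} S. Weisberg (2004). Discussion of \cite{ehjt}. arXiv:math/0406473.

\bibitem{zh} C.-H. Zhang and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.} \textbf{36}, 1567--1594.

\bibitem{zhang} T. Zhang (2002). Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} \textbf{2}, 527--550.

\bibitem{zy} P. Zhao and B. Yu (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} \textbf{7}, 2541--2563.
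\end{thebibliography}

\end{document}
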